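# RIGIDITY THEOREMS FOR ϕ-ASYMPTOTICALLY NONEXPANSIVE MAPPINGS WITH TWO OPPOSITE FIXED POINTS IN $L^p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what remains of the class of quasi-ϕ-asymptotically nonexpansive mappings when the word "quasi" is deleted. Let $1<p<\infty$, $p\ne2$. We prove that a ϕ-asymptotically nonexpansive self-mapping of real $L^p$ which fixes two nonzero points $f$ and $-f$ preserves, on an explicit ball about the origin, the norm of $x$ and the distribution of $x/f$ under $|f|^pd\mu$. Over a probability space, the ϕ-nonexpansive self-mappings of $L^p$ which fix the constants are exactly the rearrangements. We derive consequences for common fixed point sets and for retractions, and we characterize Hilbert spaces among uniformly convex and uniformly smooth spaces.

**AMS Subject Classification:** 47H09, 47H10, 46E30

**Key Words:** ϕ-asymptotically nonexpansive mapping, fixed point set, rearrangement, retraction, Korovkin type theorem

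## 1. Introduction

In what follows, $E$ denotes a real, uniformly convex and uniformly smooth Banach space, $J:E\to E^*$ its normalized duality mapping, and $C$ a nonempty closed convex subset of $E$. The Lyapunov functional is

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

A mapping $T:C\to C$ is called *ϕ-asymptotically nonexpansive* if there are numbers $k_n\ge1$ with $k_n\to1$ and

$$\phi(T^nx,T^ny)\le k_n\phi(x,y),\qquad x,y\in C,\ n\ge1. \tag{1.1}$$

If $k_n\equiv1$, it is called *ϕ-nonexpansive*. The prefix *quasi* means that the fixed point set $F(T)$ is nonempty and that (1.1) is required only for $x\in F(T)$. In a Hilbert space, (1.1) defines the asymptotically nonexpansive mappings of Goebel and Kirk [9].

In 1973, Bruck [5] showed that, for bounded $C$, the fixed point set of a nonexpansive mapping is a nonexpansive retract of $C$. In 2001, Domínguez Benavides and Lorenzo Ramírez [8] obtained the corresponding result for asymptotically nonexpansive mappings.

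In 2010, Tang, Chang, Liu and Liu [15], continuing the work of Zhou, Gao and Tan [17], gave a hybrid projection algorithm for the common fixed points of a countable family of quasi-ϕ-asymptotically nonexpansive mappings. They state definition (1.1), but use only its quasi version. For closed mappings of the quasi class, the possible fixed point sets are known. They are closed and convex [17], and every nonempty closed convex set is the fixed point set of the generalized projection onto it. If the fixed point is placed in the second variable of ϕ instead, convexity of $J(F(T))$ takes the place of convexity of $F(T)$; see Kohsaka and Takahashi [11] and Martín-Márquez, Reich and Sabach [13].

This leaves the following question, which we have not found in the literature.

*Outside Hilbert space, which mappings satisfy the full inequality (1.1), and what can their fixed point sets be?*

We study it in $L^p$, $1<p<\infty$, $p\ne2$, for mappings with two nonzero fixed points $\pm f$ whose domain contains the ball $\|x\|\le\|f\|$. Near the origin such a mapping cannot decrease the norm of any $x$, or even change the distribution of $x/f$ under $|f|^pd\mu$ (Theorems 3.1 and 3.2). For self-mappings of $L^p$ over a probability space which fix the constants, we obtain a complete description of the ϕ-nonexpansive ones (Theorem 3.3), and we show that the common fixed point sets of ϕ-asymptotically nonexpansive ones are cones determined by lattices of sets (Theorem 3.4). It also follows that the ϕ-analogue of Bruck's theorem is false. Theorem 3.5 treats general spaces $E$.

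The nearest earlier results known to us are of three kinds. The theorem of Plotkin and Rudin (see [14]) gives equality of distributions for *linear isometries* fixing the constants on subspaces of $L^p$, when $p$ is not an even integer. Bernau [2] proved Korovkin type theorems for *linear* contractions of $L^p$. Crandall and Tartar [6] showed that $L^1$-nonexpansiveness is equivalent to order preservation for mappings *assumed* to preserve the integral. Our theorems assume no linearity, isometry or conservation law. The ingredients taken from elsewhere are credited where they occur.

## 2. Preliminaries

Under our assumptions, $J$ is a homeomorphism of $E$ onto $E^*$, and $J(tx)=tJx$ for all real $t$.

**Lemma 2.1.** (see [10]) *If $\phi(x_n,y_n)\to0$ and one of the sequences $\{x_n\},\{y_n\}$ is bounded, then $\|x_n-y_n\|\to0$.*

We shall consider sequences of mappings $T_n:D\to E$, where $D\subset E$, such that

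$$\phi(T_nx,T_ny)\le k_n\phi(x,y)\quad(x,y\in D),\qquad k_n\to1. \tag{2.1}$$

The next lemma adapts the usual convexity arguments (compare [17], [13]).

**Lemma 2.2.** *Assume (2.1). Let $T_nx\to x$, $T_ny\to y$ and $\lambda\in[0,1]$. If $z\in D$ equals $\lambda x+(1-\lambda)y$ or $J^{-1}(\lambda Jx+(1-\lambda)Jy)$, then $T_nz\to z$.*

*Proof.* The sequence $w_n=T_nz$ is bounded, because $(\|T_nx\|-\|w_n\|)^2\le k_n\phi(x,z)$. Hence $\phi(x,w_n)-\phi(T_nx,w_n)\to0$, and so $\limsup_n\phi(x,w_n)\le\phi(x,z)$. The same holds for $y$. In the first case,

$$\phi(z,w_n)=\lambda[\phi(x,w_n)-\phi(x,z)]+(1-\lambda)[\phi(y,w_n)-\phi(y,z)].$$

Thus $\phi(z,w_n)\to0$, and Lemma 2.1 applies. In the second case, this identity holds with the two variables of ϕ interchanged throughout. By the continuity of $J$, so do the preceding estimates. □

By Lemma 2.1, a ϕ-asymptotically nonexpansive mapping $T:C\to C$ is continuous. Therefore

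$$F(T)=\{z\in C:T^nz\to z\}. \tag{2.2}$$

So $F(T)$ is closed and convex, and $J(F(T))$ is also convex when $C=E$.

From now on, $L^p$ is the real space $L^p(\Omega,\mu)$ over an arbitrary measure space, where **$1<p<\infty$ and $p\neq2$**. Measurable sets are identified modulo null sets. Let $1/p+1/q=1$, and put

$$a=\frac2p,\qquad b=\frac2q,\qquad \kappa=\sqrt{ab}\in(0,1),\qquad r_p=\cos\frac{\kappa\pi}{2}=\cos\frac{\pi}{\sqrt{pq}}>0 .$$

Write $t^{\langle c\rangle}=|t|^c\operatorname{sgn}t$ and $B_R=\{x\in L^p:\|x\|\le R\}$. For $x\ne0$, the Mazur image $\hat x=(x/\|x\|)^{\langle p/2\rangle}$ is a unit vector of $L^2$, and

$$x=\|x\|\,\hat x^{\langle a\rangle},\qquad Jx=\|x\|\,\hat x^{\langle b\rangle}.$$

Define

$$\rho(x,y)^2=\tfrac12[\phi(x,y)+\phi(y,x)]=\langle x-y,Jx-Jy\rangle,$$

$$G(s,t)=(s^{\langle a\rangle}-t^{\langle a\rangle})(s^{\langle b\rangle}-t^{\langle b\rangle})-\kappa^2(s-t)^2,\qquad s,t\in\mathbb R.$$

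Since $a+b=2$, expanding the products gives, for $x,y\ne0$,

$$\rho(x,y)^2=(\|x\|-\|y\|)^2+\|x\|\|y\|\Big(\kappa^2\|\hat x-\hat y\|_2^2+\int G(\hat x,\hat y)\,d\mu\Big). \tag{2.3}$$

Let $\mathcal H$ be the set of continuous $H:\mathbb R^2\to\mathbb R$ such that $H(\lambda\xi)=\lambda^2H(\xi)$ for all real $\lambda$. Then $G\in\mathcal H$ and $G(1,0)=1-\kappa^2>0$. The lower bound in the next lemma is the Stroock–Varopoulos inequality (see [16]).

**Lemma 2.3.** *There is a constant $M=M(p)$ such that, for $(s,t)\ne(0,0)$,*

$$0\le G(s,t)\le M\frac{(s-t)^4}{s^2+t^2}\le 2M(s-t)^2 .$$

*Proof.* For $s>t$, the product in the definition of $G$ equals

$$ab\int_t^s|\tau|^{a-1}d\tau\int_t^s|\tau|^{1-a}d\tau .$$

By the Cauchy–Schwarz inequality, this is at least $ab(s-t)^2$. By homogeneity and compactness, the middle inequality needs to be checked only near $(1,1)$. There it follows from

$$G(\exp h,\exp(-h))=4\sinh(ah)\sinh(bh)-4ab\sinh^2h=O(h^4).$$

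The last inequality is clear. □

Let $(u,v)$ denote the inner product of $L^2$. The angle $\angle(u,v)=\arccos(u,v)$ is a metric on the unit sphere of $L^2$. Put

$$d(x,y)^2=\|x\|^2+\|y\|^2-2\|x\|\|y\|\cos\big(\kappa\angle(\hat x,\hat y)\big), \tag{2.4}$$

where the last term is zero if $x=0$ or $y=0$. This is the distance of the Euclidean cone over the sphere equipped with $\kappa\angle$, so $d$ is a metric on $L^p$ (see [4, Proposition I.5.9]). The idea of passing from a divergence to its infinitesimal metric, which becomes spherical after taking square roots, comes from information geometry [1].

**Lemma 2.4.** *We have $d\le\frac\pi2\rho$. Moreover, for fixed $x$, $d(x,y)\le(1+o(1))\rho(x,y)$ as $\rho(x,y)\to0$.*

*Proof.* If $x=0$ or $y=0$, then $d=\rho$. Otherwise let $\theta=\angle(\hat x,\hat y)$. By (2.4), (2.3) and Lemma 2.3,

$$d^2\le(\|x\|-\|y\|)^2+\kappa^2\|x\|\|y\|\theta^2,\qquad \rho^2\ge(\|x\|-\|y\|)^2+4\kappa^2\|x\|\|y\|\sin^2\frac\theta2 .$$

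Hence $d\le\frac{\theta/2}{\sin(\theta/2)}\rho$, the factor being $1$ at $\theta=0$. If $x\ne0$ is fixed and $\rho\to0$, the second inequality forces $\theta\to0$. □

We need two facts about $H\in\mathcal H$. First, by homogeneity and uniform continuity, for every $\varepsilon>0$ there is $c_\varepsilon$ such that

$$|H(\xi)-H(\eta)|\le\varepsilon(|\xi|^2+|\eta|^2)+c_\varepsilon|\xi-\eta|^2.$$

Consequently, for bounded sequences in $L^2$,

$$\|u_n-u_n'\|_2+\|v_n-v_n'\|_2\to0\ \Longrightarrow\ \int [H(u_n,v_n)-H(u_n',v_n')]\,d\mu\to0. \tag{2.5}$$

Second, let $e,w$ be unit vectors of $L^2$, and let $\mathbb T=\mathbb R/\pi\mathbb Z$. Wherever the pair $(e(\omega),w(\omega))$ is nonzero, it is a real multiple of $(\sin\alpha,-\cos\alpha)$ for a unique $\alpha=\alpha(\omega)\in\mathbb T$. Let $m_{e,w}$ be the image of $(e^2+w^2)\,d\mu$ under $\alpha$. Writing $u(\theta)=e\cos\theta+w\sin\theta$, we have

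$$\int H(u(\theta),u(\theta'))\,d\mu=\int_{\mathbb T}H\big(\sin(\alpha-\theta),\sin(\alpha-\theta')\big)\,dm_{e,w}(\alpha). \tag{2.6}$$

The measure $m=m_{e,w}$ satisfies

$$m(\mathbb T)=2,\qquad \int_{\mathbb T}\sin^2\alpha\,dm(\alpha)=1. \tag{2.7}$$

**Lemma 2.5.** *Let $m,m'$ be positive Borel measures on $\mathbb T$ satisfying (2.7). Suppose that*

$$\int_{\mathbb T}G\big(\sin(\alpha-\theta),\sin(\alpha-\theta')\big)\,d(m'-m)(\alpha)\le0\quad\text{for all }\theta,\theta'\in[0,\pi].$$

*Then $m'=m$.*

*Proof.* For small $h>0$, put $K_h(\alpha)=G(\sin(\alpha+h),\sin(\alpha-h))$. This is a nonnegative continuous function on $\mathbb T$. By Lemma 2.3, $K_h=O(h^4)$ uniformly on compact subsets of $\mathbb T\setminus\{0\}$.

On the other hand, $h^{-2}K_h(h\tau)\to G(\tau+1,\tau-1)$ uniformly for $|\tau|\le1$, and the limit is positive at $\tau=1$. Hence $c_h:=\int_{\mathbb T}K_h\,d\alpha\ge ch^3$ for some $c>0$ and all small $h$. It follows that $K_h/c_h$ is an approximate identity on $\mathbb T$.

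Let $\nu=m'-m$. Taking $\theta=t-h$ and $\theta'=t+h$ in the hypothesis gives $\int K_h(\alpha-t)\,d\nu(\alpha)\le0$ for $t\in[h,\pi-h]$. So, for every continuous $\psi\ge0$ with compact support in $(0,\pi)$,

$$\int\psi\,d\nu=\lim_{h\to0}\frac1{c_h}\int_0^\pi\psi(t)\int_{\mathbb T}K_h(\alpha-t)\,d\nu(\alpha)\,dt\le0 .$$

Thus $\nu\le0$ on $\mathbb T\setminus\{0\}$. Since $\int\sin^2\alpha\,d\nu=0$, the measure $\nu$ vanishes on that set. Finally, $\nu(\mathbb T)=0$ gives $\nu(\{0\})=0$. □

## 3. Main Results

For $0\ne f\in L^p$, let $\mu_f$ be the probability measure $\|f\|^{-p}|f|^p\,d\mu$. Recall that $p\neq2$.

**Theorem 3.1.** *Let $0\ne f\in L^p$, and let $T_n:B_{\|f\|}\to L^p$ satisfy (2.1). Suppose that*

$$T_nf\to f\qquad\text{and}\qquad T_n(-f)\to-f .$$

*Then, whenever $\|x\|\le r_p\|f\|$, we have $\|T_nx\|\to\|x\|$, and $(T_nx)/f$ converges to $x/f$ in distribution with respect to $\mu_f$.*

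*Proof.* After rescaling, we may assume that $\|f\|=1$. Put $e=\hat f$, so that $d\mu_f=e^2d\mu$. The argument has six steps.

(I) *We place $x$ on a curve joining two opposite multiples of $f$.*

By Lemma 2.2, $T_n(sf)\to sf$ for $|s|\le1$. We may therefore assume that $x$ is not a multiple of $f$. Then $\hat x=u(\theta_0)$ for some $\theta_0\in(0,\pi)$, where

$$u(\theta)=e\cos\theta+w\sin\theta$$

and $w$ is a unit vector orthogonal to $e$. Let $m=m_{e,w}$ and

$$s=r_p^{-1}\|x\|\cos\big(\kappa(\theta_0-\pi/2)\big)\in(0,1].$$

For $0\le\theta\le\pi$, define

$$r(\theta)=\frac{s\,r_p}{\cos(\kappa(\theta-\pi/2))},\qquad x(\theta)=r(\theta)\,u(\theta)^{\langle a\rangle},\qquad z(\theta)=r(\theta)\exp(i\kappa\theta).$$

Then $0<r(\theta)\le s$, so the curve $x(\theta)$ lies in $B_1$. Also

$$x(0)=sf,\qquad x(\theta_0)=x,\qquad x(\pi)=-sf .$$

Since $z(\theta)\exp(-i\kappa\pi/2)=sr_p\,[1+i\tan(\kappa(\theta-\pi/2))]$, the point $z(\theta)$ moves monotonically along a straight segment in $\mathbb C$. Put $y_n(\theta)=T_n(x(\theta))$.

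(II) *We show that*

$$d(y_n(\theta),y_n(\theta'))\le\sqrt{k_n}\,|z(\theta)-z(\theta')|,\qquad\theta,\theta'\in[0,\pi]. \tag{3.1}$$

By Lemma 2.3, the function $h^{-2}G(\sin(\alpha-\theta),\sin(\alpha-\theta-h))$ is bounded by $2M$, and it tends to zero as $h\to0$ unless $\alpha=\theta$ in $\mathbb T$. By (2.6) and dominated convergence,

$$h^{-2}\int G(u(\theta),u(\theta+h))\,d\mu$$

is uniformly bounded, and tends to zero whenever $\theta$ is not an atom of $m$. Moreover, $\|u(\theta)-u(\theta+h)\|_2=2|\sin(h/2)|$.

Now (2.3) shows that $\rho(x(\theta),x(\theta+h))/|h|$ is uniformly bounded and that, for all but countably many $\theta$, it tends to

$$\big(r'(\theta)^2+\kappa^2r(\theta)^2\big)^{1/2}=|z'(\theta)| .$$

By (2.1),

$$\rho(y_n(\theta),y_n(\theta'))^2\le k_n\,\rho(x(\theta),x(\theta'))^2. \tag{3.2}$$

Fix $n$ and $\theta'$, and let $g(\theta)=d(y_n(\theta),y_n(\theta'))$. By the triangle inequality, Lemma 2.4 and (3.2), the function $g$ is Lipschitz and $|g'|\le\sqrt{k_n}\,|z'|$ almost everywhere. Since $z$ traverses a segment monotonically, integration gives (3.1).

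(III) *The norms converge.*

Define $\Phi:L^p\to\mathbb C$ by $\Phi(0)=0$ and $\Phi(y)=\|y\|\exp(i\kappa\angle(\hat y,e))$. By (2.4) and the triangle inequality for angles,

$$|\Phi(y)-\Phi(y')|\le d(y,y').$$

Norm convergence implies $\rho\to0$, and hence $d\to0$. As $y_n(0)\to sf$ and $y_n(\pi)\to-sf$, we obtain $\Phi(y_n(0))\to z(0)$ and $\Phi(y_n(\pi))\to z(\pi)$.

Fix $\theta$. By (3.1), the sequence $\Phi(y_n(\theta))$ is bounded, and each of its cluster points $\zeta$ satisfies

$$|\zeta-z(0)|\le|z(\theta)-z(0)|,\qquad|\zeta-z(\pi)|\le|z(\theta)-z(\pi)| .$$

Since $z(\theta)$ lies on the segment $[z(0),z(\pi)]$, this forces $\zeta=z(\theta)$. In particular, $y_n(\theta)\ne0$ for large $n$. Denoting its Mazur image by $v_n(\theta)$, we have

$$\|y_n(\theta)\|\to r(\theta),\qquad\angle(v_n(\theta),e)\to\theta. \tag{3.3}$$

The case $\theta=\theta_0$ gives $\|T_nx\|\to\|x\|$.

(IV) *The curves $v_n$ are asymptotically great semicircles.*

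Substituting (3.3) and (2.4) in (3.1), we get

$$\limsup_n\angle(v_n(\theta),v_n(\theta'))\le|\theta-\theta'| .$$

Put $w_n=v_n(\pi/2)$. Then

$$(w_n,e)\to0,\qquad(v_n(\theta),e)\to\cos\theta,\qquad\liminf_n\,(v_n(\theta),w_n)\ge\sin\theta .$$

Expanding the square and using $\sin\theta\ge0$, we conclude that

$$\|v_n(\theta)-e\cos\theta-w_n\sin\theta\|_2^2\to0,\qquad 0\le\theta\le\pi. \tag{3.4}$$

(V) *The measures $m_n=m_{e,w_n}$ converge weakly to $m$.*

By (3.4) and $(w_n,e)\to0$, we have $\|v_n(\theta)-v_n(\theta')\|_2\to\|u(\theta)-u(\theta')\|_2$. Expand both sides of (3.2) by (2.3). By (3.3), the terms not involving $G$ have the same limits on the two sides. Hence

$$\limsup_n\int G(v_n(\theta),v_n(\theta'))\,d\mu\le\int G(u(\theta),u(\theta'))\,d\mu .$$

By (3.4), (2.5) and (2.6), this says that

$$\limsup_n\int_{\mathbb T}G\big(\sin(\alpha-\theta),\sin(\alpha-\theta')\big)\,d(m_n-m)(\alpha)\le0$$

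for all $\theta,\theta'\in[0,\pi]$. Every $m_n$ satisfies (2.7). Thus every weak limit of a subsequence of $\{m_n\}$ equals $m$, by Lemma 2.5. Since $\mathbb T$ is compact, $m_n\to m$ weakly.

(VI) *The distributions converge.*

Let $\chi:\mathbb R\to\mathbb R$ be bounded and continuous. The function $H(\xi_1,\xi_2)=\xi_1^2\chi(\xi_2/\xi_1)$, extended by zero where $\xi_1=0$, belongs to $\mathcal H$. By (3.4), (2.5), (2.6) and step (V),

$$\int\chi\Big(\frac{v_n(\theta_0)}e\Big)d\mu_f=\int H(e,v_n(\theta_0))\,d\mu\longrightarrow\int H(e,\hat x)\,d\mu=\int\chi\Big(\frac{\hat x}e\Big)d\mu_f .$$

So $v_n(\theta_0)/e\to\hat x/e$ in distribution. Finally,

$$\frac{T_nx}{f}=\|T_nx\|\Big(\frac{v_n(\theta_0)}{e}\Big)^{\langle a\rangle},\qquad \frac xf=\|x\|\Big(\frac{\hat x}{e}\Big)^{\langle a\rangle},$$

and $\|T_nx\|\to\|x\|$. The assertion follows. □

For the powers of one mapping, the conclusion becomes exact, however large the first constants $k_n$ may be.

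**Theorem 3.2.** *Let $0\ne f\in L^p$ and $B_{\|f\|}\subset C\subset L^p$. Let $T:C\to C$ be ϕ-asymptotically nonexpansive, with $f,-f\in F(T)$. If $\|x\|\le r_p\|f\|$, then $\|Tx\|=\|x\|$, and $(Tx)/f$ and $x/f$ have the same distribution with respect to $\mu_f$.*

*Proof.* Put $R=r_p\|f\|$. Suppose first that both $x$ and $Tx$ lie in $B_R$. Apply Theorem 3.1, with $T_n=T^n$, to each of these points. Since $T^n(Tx)=T^{n+1}x$, the limiting norms and distributions coincide, as required.

It remains to show that $T(B_R)\subset B_R$. Let $\|x\|<R$. The function $t\mapsto\|T(tx)\|$ is continuous on $[0,1]$, and it vanishes at $0$ because $F(T)$ is convex. If it took the value $R$ at some $t$, the first paragraph would give $R=\|tx\|<R$. Hence $\|Tx\|<R$. By continuity, $T(B_R)\subset B_R$. □

**Remark.** Some restriction on $\|x\|$ is necessary. For unit vectors $u,v$ and $r,s\ge0$, we have

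$$\phi(ru,sv)=(r-s)^2+rs\,\phi(u,v).$$

Hence the radial retraction onto $B_{\|f\|}$ is ϕ-nonexpansive, and $r_p$ cannot be replaced by a number greater than $1$. We do not claim that $r_p$ is optimal. For $p=2$ and dimension at least two, no positive radius works, as the metric projection onto $[-f,f]$ shows.

Now let $\mu$ be a probability measure. A mapping $T:L^p\to L^p$ is a *rearrangement* if $Tx$ always has the same distribution as $x$, and $x\le y$ implies $Tx\le Ty$. The decreasing rearrangement on $[0,1]$ and composition with a measure preserving transformation are examples.

In the next theorem, (b)⇒(a) is a form of the classical Hardy–Littlewood inequality, and the level set arguments are standard (see [7], [3]). The new assertion is (a)⇒(b).

**Theorem 3.3.** *Let $\mu$ be a probability measure and $T:L^p\to L^p$. The following are equivalent:*

*(a) $T$ is ϕ-nonexpansive and fixes every constant function;*

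*(b) $T$ is a rearrangement.*

*Proof.* In both cases $T$ preserves distributions. In case (a), this follows from Theorem 3.2 with $f$ a large constant. In particular, $T$ fixes the constants, and $T1_A=1_{A^*}$ for a set $A^*$ with $\mu(A^*)=\mu(A)$. Since $T$ preserves norms, it is ϕ-nonexpansive if and only if

$$\int Tx\,(Ty)^{\langle p-1\rangle}d\mu\ge\int x\,y^{\langle p-1\rangle}d\mu,\qquad x,y\in L^p. \tag{3.5}$$

Assume (a). Applied to two indicator functions, (3.5) gives $\mu(A^*\cap B^*)\ge\mu(A\cap B)$. Hence $A\subset B$ implies $A^*\subset B^*$. Next, take $y=1_A$ with $A=\{x>t\}$. Then

$$\int_{A^*}(Tx-t)\,d\mu\ge\int_A(x-t)\,d\mu=\int(Tx-t)^+d\mu .$$

Thus $\{Tx>t\}\subset A^*$. These sets have equal measure, so

$$\{Tx>t\}=\{x>t\}^*. \tag{3.6}$$

If $x\le y$, it follows that $\{Tx>t\}\subset\{Ty>t\}$ for all rational $t$. Hence $Tx\le Ty$.

Assume (b). If $\{x>t\}=\{y>t\}$, then $\{Tx>t\}=\{Ty>t\}$. Indeed, both sets are contained in $\{T(\max(x,y))>t\}$ and have the same measure as that set.

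Given $x$ and $t$, put $A=\{x>t\}$. Let $y$ equal a constant greater than $\max(t,1/2)$ on $A$, and a constant less than $\min(t,1/2)$ off $A$. Since $Ty$ takes only these values,

$$\{Tx>t\}=\{Ty>t\}=\{Ty>1/2\}=\{T1_A>1/2\}=A^* .$$

So (3.6) holds again. Order preservation gives $(A\cap B)^*\subset A^*\cap B^*$. Therefore, for all $x,y\in L^p$,

$$\mu(Tx>s,\ Ty>t)\ge\mu(x>s,\ y>t),\qquad s,t\in\mathbb R. \tag{3.7}$$

Hoeffding's identity (see [12]) states that, if $X$, $Y$ and $XY$ are integrable, then

$$\int XY\,d\mu-\int X\,d\mu\int Y\,d\mu=\iint\big[\mu(X>s,Y>t)-\mu(X>s)\mu(Y>t)\big]\,ds\,dt .$$

Apply it to the pairs $(x,y^{\langle p-1\rangle})$ and $(Tx,(Ty)^{\langle p-1\rangle})$, which have the same marginal distributions. Then (3.7) yields (3.5). □

We turn to common fixed point sets, which are the targets of the algorithm in [15].

**Theorem 3.4.** *Let $\mu$ be a probability measure, and let $\{T_i\}$ be a family of ϕ-asymptotically nonexpansive self-mappings of $L^p$. Suppose that $F=\bigcap_iF(T_i)$ contains the constants. Then $\mathcal L=\{A:1_A\in F\}$ is closed under countable unions and intersections, and*

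$$F=\{x\in L^p:\{x>t\}\in\mathcal L\ \text{ for every }t\in\mathbb R\}.$$

*Proof.* Let $x\in F$, $A=\{x>t\}$ and $c>0$. We claim that $c1_A\in F$. We may assume that $\mu(A)>0$.

Fix $T=T_i$. By Theorem 3.2, $T^n(c1_A)=c1_{A_n}$ with $\mu(A_n)=\mu(A)$. The inequality $\phi(x,c1_{A_n})\le k_n\phi(x,c1_A)$ then gives $\liminf_n\int_{A_n}x\,d\mu\ge\int_Ax\,d\mu$. Also

$$0\le\int_{A\setminus A_n}(x-t)\,d\mu\le\int_A(x-t)\,d\mu-\int_{A_n}(x-t)\,d\mu=\int_Ax\,d\mu-\int_{A_n}x\,d\mu .$$

Since $x-t>0$ on $A$, it follows that $\mu(A\setminus A_n)\to0$. As $\mu(A_n)=\mu(A)$, we get $T^n(c1_A)\to c1_A$. The claim follows from (2.2).

If $A,B\in\mathcal L$, then $(1_A+1_B)/2\in F$ by convexity. The claim shows that $A\cup B$ and $A\cap B$ belong to $\mathcal L$. Since $F$ is closed, the same holds for countable unions and intersections.

Conversely, suppose that every set $\{x>t\}$ belongs to $\mathcal L$. Then $x$ is an $L^p$ limit of functions $c_0+\sum_{j=1}^Nc_j1_{A_j}$, with $c_0\in\mathbb R$, $c_j>0$ and $A_j\in\mathcal L$. Such a function is the average of $(N+1)c_0$ and the functions $(N+1)c_j1_{A_j}$. These belong to $F$, by the hypothesis and by the claim applied to $1_{A_j}$. Hence $x\in F$. □

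**Corollary 3.1.** *Let $F\subset\ell^p_N$ contain the constant vectors. Then $F$ is the common fixed point set of a family of ϕ-asymptotically nonexpansive self-mappings of $\ell^p_N$ if and only if it is defined by a system of inequalities of the form $x_i\le x_j$.*

*Proof.* Normalizing the counting measure only multiplies ϕ by a constant. For necessity, apply Theorem 3.4, and write $i\preceq j$ if every member of $\mathcal L$ containing $i$ contains $j$. Each set $\{j:i\preceq j\}$ is an intersection of members of $\mathcal L$, so $\mathcal L$ consists exactly of the upward closed sets. Hence $F=\{x:x_i\le x_j\text{ whenever }i\preceq j\}$.

For sufficiency, the mapping which replaces $(x_i,x_j)$ by $(\min(x_i,x_j),\max(x_i,x_j))$ is a rearrangement with fixed point set $\{x:x_i\le x_j\}$. It is ϕ-nonexpansive by Theorem 3.3. □

The next corollary is a nonlinear Korovkin type theorem with only two test vectors.

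**Corollary 3.2.** *Let $f=(3^{-j/p})_{j\ge1}\in\ell^p$, and let $T_n:B_{\|f\|}\to\ell^p$ satisfy (2.1). If $T_n(\pm f)\to\pm f$, then $T_nx\to x$ whenever $\|x\|\le r_p\|f\|$. In particular, the identity is the only ϕ-asymptotically nonexpansive self-mapping of $\ell^p$ which fixes every point of the line $\mathbb Rf$.*

*Proof.* The mapping $A\mapsto\mu_f(A)=2\sum_{j\in A}3^{-j}$ is continuous and injective on the compact space $\{0,1\}^{\mathbb N}$. So it is a homeomorphism onto its range.

Let $t$ differ from all the numbers $x_j/f_j$. By Theorem 3.1, the measures of the sets $\{j:(T_nx)_j/f_j>t\}$ tend to the measure of $\{j:x_j/f_j>t\}$. Hence the sets themselves converge pointwise. Such $t$ are dense, so $T_nx\to x$ coordinatewise. Together with $\|T_nx\|\to\|x\|$, this gives norm convergence.

For the last assertion, apply the same argument to large multiples of $f$ and use (2.2). □

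**Corollary 3.3.** *Let $C$ be $L^p$ or a closed ball about the origin, and let $K=-K$ be the range of a ϕ-nonexpansive retraction of $C$. Then $B_{r_p\|f\|}\subset K$ for every $f\in K$. Consequently, if $\dim L^p\ge2$, there is a ϕ-nonexpansive self-mapping of $B_1$ whose fixed point set is nonempty and is not a ϕ-nonexpansive retract of $B_1$.*

*Proof.* Let $P$ be the retraction. We may assume that $f\ne0$. Let $\|x\|\le r_p\|f\|$ and $y=Px$. Theorem 3.2 gives $\|y\|=\|x\|$. Since $-y\in K$,

$$4\|x\|^2=\phi(-y,y)\le\phi(-y,x)=4\|x\|^2-\phi(y,x).$$

Hence $x=y\in K$.

For the second assertion, choose $A$ so that both $A$ and $\Omega\setminus A$ support nonzero elements of $L^p$. Multiplication by $1_A-1_{\Omega\setminus A}$ preserves ϕ and maps $B_1$ onto itself. Its fixed point set in $B_1$ is symmetric, contains a nonzero vector and has empty interior. □

We finish with two results for general spaces.

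**Theorem 3.5.** *Let $E$ be uniformly convex and uniformly smooth.*

*(i) Every closed segment in $E$ is the common fixed point set of a family of ϕ-asymptotically nonexpansive self-mappings of $E$ if and only if $E$ is a Hilbert space.*

*(ii) A closed subspace $Y$ is the range of a ϕ-nonexpansive retraction of $E$ if and only if $E=Y\oplus Z$ for a closed subspace $Z$ such that $\|y+z\|^2=\|y\|^2+\|z\|^2$ for all $y\in Y$, $z\in Z$.*

*Proof.* (i) In a Hilbert space, use metric projections. Conversely, suppose that every segment is such a set. By Lemma 2.2, $J([x,y])$ is convex. So $J^{-1}([Jx,Jy])$ is a connected subset of $[x,y]$ containing both endpoints, and therefore $J([x,y])=[Jx,Jy]$.

Let $x,y$ be linearly independent. For $t>1$ we have $x+y\in[x,x+ty]$, so $J(x+y)-Jx$ is a multiple of $J(x/t+y)-Jx/t$. Letting $t\to\infty$, we see that it is a multiple of $Jy$. Similarly, $J(x+y)-Jy$ is a multiple of $Jx$. Since $Jx$ and $Jy$ are independent, $J(x+y)=Jx+Jy$. Thus $J$ is linear, and $\|x\|^2=\langle x,Jx\rangle$ satisfies the parallelogram law.

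(ii) Let $P$ be such a retraction. For $x\in E$, $y\in Y$ and all real $t$,

$$\phi(Px,ty)\le\phi(x,ty),\qquad\phi(ty,Px)\le\phi(ty,x).$$

Letting $t\to\pm\infty$, we obtain

$$\langle x-Px,Jy\rangle=0,\qquad\langle y,Jx\rangle=\langle y,JPx\rangle. \tag{3.8}$$

Let $Z=\{z:\langle z,Jy\rangle=0\text{ for all }y\in Y\}$. This is a closed subspace with $Y\cap Z=\{0\}$. By the first identity in (3.8), $E=Y\oplus Z$, and $P$ is the associated linear projection. By the second,

$$\frac{d}{dt}\|z+ty\|^2=2\langle y,J(z+ty)\rangle=2t\|y\|^2,\qquad y\in Y,\ z\in Z.$$

Integration over $[0,1]$ gives the required identity.

Conversely, differentiating that identity gives $\langle y+z,J(y'+z')\rangle=\langle y,Jy'\rangle+\langle z,Jz'\rangle$ for $y,y'\in Y$ and $z,z'\in Z$. Hence $\phi(y+z,y'+z')=\phi(y,y')+\phi(z,z')$, and the projection onto $Y$ along $Z$ is ϕ-nonexpansive. □
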